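\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools,algpseudocode}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Algorithm}[Theorem]{{\bf Algorithm}}
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\newtheorem{Corollary}[Theorem]{{\bf Corollary}}
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kr}[1]{[\![#1]\!]}
\DeclareMathOperator{\off}{off}
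\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Quasi-optimality of trace maximization]{Quasi-optimality of trace maximization for the approximate tensor diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the approximate orthogonal diagonalization of tensors, maximization of the trace is used as a simpler substitute for minimization of the off-norm. We prove that, for every real $n\times\cdots\times n$ tensor of order $d\geq3$, each global maximizer of the trace gives an off-norm at most $C_d$ times the smallest possible one, where $C_d$ depends only on $d$. The best such constant is $\sqrt d+O(1)$. Truncations of the same decomposition are quasi-optimal orthogonal approximations for all ranks at once. Local maximizers satisfy no such bound, and they can trap the alternating Jacobi-type algorithm. For $d\geq4$, a bound with a factor $O(d)$ holds at every point that cannot be improved by one rotation or reflection per mode, provided that non-coordinate planes are allowed.
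\end{abstract}

\maketitle

\section{Introduction}

Orthogonal diagonalization of tensors is one of the basic tools of independent component analysis and blind source separation~\cite{Comon94}. Let $\calA\in\R^{n\times\cdots\times n}$ be a tensor of order $d\geq3$. Each $d$-tuple $\bU=(U_1,\ldots,U_d)$ of orthogonal matrices determines a core tensor
\begin{equation}\label{core}
\calS=\calA\times_1U_1^T\times_2U_2^T\cdots\times_dU_d^T.
\end{equation}
The aim is to make $\off(\calS)$, the Frobenius norm of the off-diagonal part of $\calS$, as small as possible. We denote the optimal value by
$$\omega(\calA)=\min_{\bU}\off(\calS).$$
Attaining it amounts to maximizing the sum of the squared diagonal entries of $\calS$. Jacobi-type methods for that problem are studied in~\cite{Be21,LUC18,MMVL08}.

A cheaper alternative, considered in~\cite{ComSor07,MMVL08}, is to maximize the sum of the diagonal entries themselves,
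\begin{equation}\label{problem}
f(\bU)=\tr(\calS)=\sum_{j=1}^n\calS_{j\ldots j}\rightarrow\max.
\end{equation}
Begovi\'c Kova\v c and Perkovi\'c~\cite{BP21} designed Jacobi-type algorithms for~\eqref{problem} and studied their convergence to stationary points of $f$. They noted that the two problems are different, yet in their experiments both led to comparable off-norms. This raises the question on which the approach depends: how far from diagonal can a core with maximal trace be?

If $\calA$ is exactly diagonalizable, the trace is maximized by a diagonal core. Statements of this kind underlie the trace contrasts of source separation~\cite{MM96}; see also the tensor form of von Neumann's inequality in~\cite{CW15}. For perturbed diagonalizable tensors there are error bounds for the power method and for greedy deflation~\cite{AGHKT14,MHG15}. Auddy and Yuan~\cite{AY20} gave bounds that apply to any diagonalizable approximation already known to be close to the data in the spectral norm. None of these results says that trace maximization produces a close approximation. More recently, the authors of~\cite{LCDU26} proved convergence of the iterates of a Jacobi-type method for the sum of the absolute diagonal entries, and Jin~\cite{Jin26} determined the local maximizers of the symmetric trace of the unit tensor of order four. We know of no earlier bound for the off-norm of a trace maximizer in terms of $\omega(\calA)$.

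We prove that every global maximizer of~\eqref{problem} satisfies
\begin{equation}\label{intro}
\off(\calS)\leq C_d\,\omega(\calA),\qquad C_d=\sqrt d+3+o(1)\quad(d\to\infty).
\end{equation}
There is no assumption on $\calA$, and the constant depends neither on $n$ nor on the conditioning or the rank of $\calA$. The same factor bounds the error of the truncated decomposition relative to the best orthogonal approximation of the same rank. For an arbitrary $\bU$ the bound holds with an additional term that decreases to zero as the trace approaches its maximum. We also show that $C_d$ cannot be replaced by $\sqrt{d-1/d}$. Hence, the worst-case price of using the trace is $\sqrt d+O(1)$. To leading order, this is the factor familiar from the truncated HOSVD in multilinear rank approximation~\cite{DeLHOSVD,Gra10}. For matrices there is no bound like~\eqref{intro}, since every symmetric positive semidefinite core has maximal trace.

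Comparing the maximizer only with the optimal bases leads to estimates that involve the ratio of the largest and the smallest diagonal entry. We compare it instead with a chain of $n$ competitors. The $k$th one adopts the $k$ dominant terms of the optimal solution and keeps a compression of the maximizer in the remaining coordinates. These competitors are not orthogonal, but they are admissible because $f$ is multilinear.

Inequality~\eqref{intro} concerns the objective function, and it does not extend to local maximizers. We construct open sets of almost diagonalizable tensors on which the alternating algorithm from~\cite{BP21}, started near the identity, never gets close to a diagonal core. For $d\geq4$ we identify a Jacobi-type optimality condition that is sufficient: if no rotations or reflections in general planes, one in each mode, increase the trace, then $\off(\calS)\leq31d\,\omega(\calA)$. We do not give an efficient method for finding the best planes or a global maximizer.

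Section~\ref{sec:notation} contains the notation and a normalization. We prove~\eqref{intro} in Section~\ref{sec:main} and discuss the size of the constant in Section~\ref{sec:sharp}. Symmetric tensors are treated in Section~\ref{sec:sym}, and the Jacobi-type algorithms in Section~\ref{sec:local}.

\section{Preliminaries and notation}\label{sec:notation}

Throughout the paper $d\geq3$ and $n\geq2$. Mode products are defined as in~\cite{KB09}. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $e_1,\ldots,e_n$ for the standard basis, $\mathbf 1$ for the vector of ones, and $x_+=\max(x,0)$. The \emph{spectral norm} $\|\calA\|_2$ is the maximum of $\langle\calA,x_1\otimes\cdots\otimes x_d\rangle$ over unit vectors $x_l$. A matrix $M$ with $\|M\|_2\leq1$ is a \emph{contraction}.

For a $d$-tuple $\mathbf M=(M_1,\ldots,M_d)$ of $n\times n$ matrices we set
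$$\kr{\mathbf M}=\sum_{j=1}^nM_1e_j\otimes\cdots\otimes M_de_j.$$
Then
\begin{equation}\label{inner}
\langle\kr{\mathbf M},\kr{\mathbf N}\rangle=\sum_{i,j=1}^n\prod_{l=1}^d(M_l^TN_l)_{ij}.
\end{equation}
For a tuple $\bU$ of orthogonal matrices, the tensors $\calU_j=U_1e_j\otimes\cdots\otimes U_de_j$ are orthonormal, and $\calS_{j\ldots j}=\langle\calA,\calU_j\rangle$. Thus $f(\bU)=\langle\calA,\kr{\bU}\rangle$, while $\off(\calS)$ is the distance from $\calA$ to $\spn(\calU_1,\ldots,\calU_n)$. The maximum of $f$ is denoted by $\tau(\calA)$. The following fact is standard.

\begin{Lemma}\label{lm:contraction}
If $M_1,\ldots,M_d$ are contractions, then $\langle\calA,\kr{\mathbf M}\rangle\leq\tau(\calA)$.
\end{Lemma}

\begin{proof}
By the singular value decomposition, a contraction is a convex combination of orthogonal matrices. The left-hand side is linear in each $M_l$.
\end{proof}

A tensor is \emph{diagonalizable} if it has the form
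\begin{equation}\label{odeco}
\calD=\sum_{i=1}^n\lambda_i\calV_i,\qquad\calV_i=V_1e_i\otimes\cdots\otimes V_de_i,\qquad\lambda_1\geq\cdots\geq\lambda_n\geq0,
\end{equation}
with orthogonal $V_1,\ldots,V_d$. We call $\lambda_i$ its \emph{weights} and set $\lambda_{n+1}=0$. Their signs and order are no restriction. For $1\leq r\leq n$, let $\omega_r(\calA)$ be the minimum of $\|\calA-\calD\|$ over all tensors~\eqref{odeco} with $\lambda_{r+1}=0$. For fixed $V_l$ the best coefficients are $\langle\calA,\calV_i\rangle$. Therefore the minimum is attained, $\omega_n(\calA)=\omega(\calA)$, and an optimal $\calD$ satisfies
\begin{equation}\label{weights}
\lambda_1\leq\|\calA\|_2,\qquad\text{and also}\quad\sum_i\lambda_i\leq\tau(\calA)\quad\text{if }r=n.
\end{equation}
The \emph{rank-$r$ truncation} defined by $\bU$ is $\calA_r=\sum_{j\in J}\calS_{j\ldots j}\calU_j$, where $J$ indexes $r$ diagonal entries of largest modulus. It is the best approximation of $\calA$ by a combination of $r$ of the tensors $\calU_j$, and $\|\calA-\calA_n\|=\off(\calS)$.

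To compare a tuple $\bU$ with a tensor~\eqref{odeco}, we replace $\calA$ by $\calA\times_1V_1^T\cdots\times_dV_d^T$, transform $\calD$ in the same way, and replace $U_l$ by $V_l^TU_l$. The core does not change, and $\calD=\sum_i\lambda_ie_i^{\otimes d}$. In these coordinates we define
$$p_{ij}=\frac1d\sum_{l=1}^d(U_l)_{ij}^2,\qquad h_{ij}=\prod_{l=1}^d(U_l)_{ij}=\langle e_i^{\otimes d},\calU_j\rangle.$$
The matrix $P=(p_{ij})$ is doubly stochastic. The arithmetic--geometric mean inequality gives
\begin{equation}\label{amgm}
|h_{ij}|\leq p_{ij}^{d/2}.
\end{equation}

\begin{Lemma}\label{lm:order}
After a simultaneous permutation of the columns of $U_1,\ldots,U_d$, for all $i\neq j$ we have
\begin{equation}\label{order}
p_{ij}\leq\max(p_{ii},p_{jj}),\qquad p_{ij}\leq\tfrac12,\qquad|h_{ij}|\leq\kappa p_{ij},\quad\text{where }\kappa=2^{1-d/2}.
\end{equation}
\end{Lemma}

\begin{proof}
Select a largest entry of $P$, delete its row and column, and repeat. Permute the columns so that the selected entries lie on the diagonal. The first of $p_{ii},p_{jj}$ to be selected was preferred to $p_{ij}$, which gives the first inequality. The second follows from $p_{ij}+\max(p_{ii},p_{jj})\leq1$, and the third from~\eqref{amgm}.
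\end{proof}

Such a permutation only reorders the diagonal of $\calS$. When these changes of coordinates and of column order have been made, we say that $\bU$ and $\calD$ are in \emph{standard position}. We then use the tensor $\calD'=\sum_j\lambda_j\calU_j$ and the numbers
$$\sigma=\sum_i\lambda_i^2(1-h_{ii}),\qquad\rho=\sum_i\lambda_i^2(1-p_{ii}),\qquad\gamma=\sum_{i\neq j}p_{ij}\lambda_i(\lambda_i-\lambda_j)_+.$$
Since $P$ is doubly stochastic and $h_{ii}\leq p_{ii}$,
\begin{equation}\label{rho}
\rho=\sum_{i\neq j}p_{ij}\lambda_i^2=\sum_{i\neq j}p_{ij}\lambda_j^2\geq\sum_{i\neq j}p_{ij}\lambda_i\lambda_j,\qquad0\leq\gamma\leq\rho\leq\sigma.
\end{equation}
Moreover,
\begin{equation}\label{DD}
\|\calD-\calD'\|^2=2\sigma-2\sum_{i\neq j}\lambda_i\lambda_jh_{ij}.
\end{equation}

\section{Off-norm of the trace maximizers}\label{sec:main}

We begin with the constants. For $\kappa$ from~\eqref{order} set
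$$\theta=\frac{1+\sqrt{1-\kappa^2}}2,\qquad\beta=\frac1{\theta-\kappa},\qquad\alpha=2+2\kappa\beta,$$
and
\begin{equation}\label{Cd}
C_d=1+\alpha+\mu\sqrt d,\qquad\mu=\min\Big\{\sqrt{\alpha\beta},\ \frac{1+1/d+\kappa}{1-5\kappa/4}\Big\}.
\end{equation}
The denominators are positive because $d\geq3$. Both $\alpha$ and $\beta$ decrease with $d$. For $d=3$ they equal $6+4\sqrt2<12$ and $4+2\sqrt2$, and for $d=4$ they are less than $4.31$ and $2.31$, respectively. One gets $C_3<29$, $C_4<12$ and $C_5<10$. Since $\kappa$ decays exponentially, $C_d=\sqrt d+3+o(1)$.

Let $\bU$ and $\calD$ be in standard position. For $1\leq k\leq n$ we define the competitor $\bU^{[k]}$ by
$$U_l^{[k]}=\begin{bmatrix}I_k&0\\0&U_l(k+1:n,\,k+1:n)\end{bmatrix},\qquad1\leq l\leq d.$$
We combine the competitors into one tensor,
\begin{equation}\label{Y}
\calY=\sum_{k=1}^n(\lambda_k-\lambda_{k+1})\big(\kr{\bU^{[k]}}-\kr{\bU}\big),\qquad q=\langle\calD,\calY\rangle.
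\end{equation}
All matrices $U_l^{[k]}$ are contractions, so Lemma~\ref{lm:contraction} gives
\begin{equation}\label{AY}
\langle\calA,\calY\rangle\leq\lambda_1\big(\tau(\calA)-f(\bU)\big).
\end{equation}
We will show that $q$ controls both $\|\calY\|^2$ and $\|\calD-\calD'\|^2$.

\begin{Lemma}\label{lm:Y}
We have $\calY=\calD-\calD'-\calZ$ with $\|\calZ\|^2\leq d\gamma$, and
\begin{equation}\label{q}
q=\sigma-\sum_{i\neq j}\lambda_i\max(\lambda_i,\lambda_j)h_{ij}.
\end{equation}
\end{Lemma}

\begin{proof}
Consider a position $\mathbf i=(i_1,\ldots,i_d)$ whose smallest index is $m$. The first $k$ terms of $\kr{\bU^{[k]}}$ sum to $\sum_{i\leq k}e_i^{\otimes d}$. For $j>k$, the entry of the $j$th term at $\mathbf i$ is $(\calU_j)_{\mathbf i}$ if $m>k$, and zero otherwise. Hence,
$$\big(\kr{\bU^{[k]}}-\kr{\bU}\big)_{\mathbf i}=\sum_{i\leq k}(e_i^{\otimes d})_{\mathbf i}-\sum_{j\,:\,\min(m,j)\leq k}(\calU_j)_{\mathbf i}.$$
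The sum over $k$ in~\eqref{Y} telescopes to
$$\calY_{\mathbf i}=\calD_{\mathbf i}-\sum_j\max(\lambda_m,\lambda_j)(\calU_j)_{\mathbf i}.$$
The diagonal positions give~\eqref{q}. The formula also shows that $\calY=\calD-\calD'-\calZ$, where $\calZ_{\mathbf i}=\sum_j(\lambda_m-\lambda_j)_+(\calU_j)_{\mathbf i}$.

A position with smallest index $m$ has $i_l=m$ for at least one $l$. Therefore,
$$\|\calZ\|^2\leq\sum_{m=1}^n\sum_{l=1}^d\sum_{\mathbf i\,:\,i_l=m}\Big(\sum_j(\lambda_m-\lambda_j)_+(\calU_j)_{\mathbf i}\Big)^2=\sum_{m,l,j}(\lambda_m-\lambda_j)_+^2(U_l)_{mj}^2.$$
The equality holds because the tensors $\bigotimes_{l'\neq l}U_{l'}e_j$, $1\leq j\leq n$, are orthonormal. The last sum equals $d\sum_{m,j}p_{mj}(\lambda_m-\lambda_j)_+^2\leq d\gamma$.
\end{proof}

\begin{Lemma}\label{lm:q}
The following inequalities hold,
$$\big(1-\tfrac54\kappa\big)\sigma\leq q,\qquad\gamma\leq\beta q,\qquad\|\calD-\calD'\|^2\leq\alpha q,\qquad\|\calY\|\leq\big(\sqrt\alpha+\sqrt{d\beta}\big)\sqrt q.$$
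\end{Lemma}

\begin{proof}
For $x,y\geq0$ we have $x\max(x,y)\leq x^2+y^2/4$. Thus \eqref{q}, \eqref{order} and~\eqref{rho} give $q\geq\sigma-\frac54\kappa\rho$, and the first inequality follows.

The same relations, with $\sigma\geq\theta\rho+(1-\theta)\rho$, give
$$q\geq\sum_{i\neq j}p_{ij}\big(\theta\lambda_i^2+(1-\theta)\lambda_j^2-\kappa\lambda_i\max(\lambda_i,\lambda_j)\big).$$
If $\lambda_i<\lambda_j$, the expression in parentheses is nonnegative, since $2\sqrt{\theta(1-\theta)}=\kappa$. Otherwise it is at least $(\theta-\kappa)\lambda_i^2\geq(\theta-\kappa)\lambda_i(\lambda_i-\lambda_j)$. Hence $q\geq\gamma/\beta$.

Next, by~\eqref{DD} and~\eqref{q},
$$\|\calD-\calD'\|^2=2q+2\sum_{i\neq j}\lambda_i(\lambda_i-\lambda_j)_+h_{ij}\leq2q+2\kappa\gamma\leq\alpha q.$$
The bound for $\|\calY\|$ now follows from Lemma~\ref{lm:Y}.
\end{proof}

These estimates suffice for a bound of order $\sqrt d$. The next lemma also gives the correct leading coefficient.

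\begin{Lemma}\label{lm:nu}
Assume that $\lambda_{r+1}=0$, and let $\nu$ be the distance from $\calD$ to $\spn(\calU_1,\ldots,\calU_r)$. Then $\nu^2\leq\alpha q$ and $\nu\|\calY\|\leq(C_d-1)q$.
\end{Lemma}

\begin{proof}
Since $\calD'$ belongs to the span, $\nu^2\leq\|\calD-\calD'\|^2\leq\alpha q$. By Lemma~\ref{lm:Y},
$$\nu\|\calY\|\leq\alpha q+\sqrt d\,\nu\sqrt\gamma,$$
so we need $\nu\sqrt\gamma\leq\mu q$. Lemma~\ref{lm:q} gives $\nu\sqrt\gamma\leq\sqrt{\alpha\beta}\,q$. To obtain the other value in~\eqref{Cd}, we use a different element of the span,
\begin{align}
\nu^2\leq\Big\|\calD-\sum_j\lambda_jh_{jj}\calU_j\Big\|^2&=\sum_j\lambda_j^2(1-h_{jj}^2)-2\sum_{i\neq j}\lambda_i\lambda_jh_{jj}h_{ij}\nonumber\\
&\leq\sum_j\lambda_j^2(1-h_{jj}^2)+2\kappa\rho.\label{nu}
\end{align}
We claim that $h=h_{jj}$ and $p=p_{jj}$ satisfy
\begin{equation}\label{scalar}
(1-h^2)+(1-p)\leq(2+a)(1-h),\qquad a=2/d.
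\end{equation}
This is clear for $h\leq0$. For $h=1-t>0$, Bernoulli's inequality gives $h^{1-a}\leq1-(1-a)t$. Then, by~\eqref{amgm},
$$p\geq h^a\geq\frac{1-t}{1-(1-a)t}\geq(1-t)\big(1+(1-a)t\big)\geq1-at-t^2,$$
which is equivalent to~\eqref{scalar}. Relations~\eqref{nu}, \eqref{scalar} and~\eqref{rho} imply
$$\nu\sqrt\gamma\leq\tfrac12(\nu^2+\rho)\leq(1+1/d+\kappa)\sigma.$$
The first inequality of Lemma~\ref{lm:q} completes the proof.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{tm:main}
Let $\calA\in\R^{n\times\cdots\times n}$ be a tensor of order $d\geq3$, and let $C_d$ be given by~\eqref{Cd}. For every tuple $\bU$ of orthogonal matrices and every $1\leq r\leq n$,
\begin{equation}\label{main}
\|\calA-\calA_r\|\leq C_d\,\omega_r(\calA)+\sqrt{12\,\|\calA\|_2\big(\tau(\calA)-f(\bU)\big)}.
\end{equation}
In particular, every global maximizer of the trace satisfies
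$$\off(\calS)\leq C_d\,\omega(\calA),\qquad\|\calA-\calA_r\|\leq C_d\,\omega_r(\calA),\quad1\leq r\leq n.$$
\end{Theorem}

\begin{proof}
Let $\calD$ attain $\varepsilon=\omega_r(\calA)$, put $\bU$ and $\calD$ in standard position, and set $\delta=\tau(\calA)-f(\bU)$. Then $\|\calA-\calA_r\|\leq\varepsilon+\nu$. If $q=0$, then $\nu=0$ and we are done. Otherwise $q>0$, and~\eqref{AY} gives
\begin{equation}\label{key}
q=\langle\calA,\calY\rangle-\langle\calA-\calD,\calY\rangle\leq\lambda_1\delta+\varepsilon\|\calY\|.
\end{equation}
We multiply~\eqref{key} by $\nu^2/q$ and apply Lemma~\ref{lm:nu},
$$\nu^2\leq\alpha\lambda_1\delta+(C_d-1)\varepsilon\nu.$$
It follows that $\nu\leq(C_d-1)\varepsilon+\sqrt{\alpha\lambda_1\delta}$. Together with~\eqref{weights} and $\alpha<12$, this proves~\eqref{main}.
\end{proof}

Along the iterations of any algorithm that increases the trace, the right-hand side of~\eqref{main} for $r=n$ is a nonincreasing upper bound for the off-norm. It is informative for tensors that are reasonably close to diagonalizable, since $\off(\calS)\leq\|\calA\|$ in any case.

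A trace maximizer also recovers the individual terms of any nearby diagonalizable tensor. No gap between the weights is needed.

\begin{Corollary}\label{cor:terms}
Let $\bU$ be a global maximizer of $f$ and let $\calD$ be any tensor of the form~\eqref{odeco}. After a simultaneous permutation of the columns of $U_1,\ldots,U_d$,
$$\sum_{i=1}^n\lambda_i^2\|\calV_i-\calU_i\|^2\leq400\,d\,\|\calA-\calD\|^2.$$
\end{Corollary}

\begin{proof}
In standard position the left-hand side equals $2\sigma$. Inequality~\eqref{key} holds for any $\calD$, with $\varepsilon=\|\calA-\calD\|$, and here $\delta=0$. By Lemma~\ref{lm:q}, $q\leq(\sqrt\alpha+\sqrt{d\beta})^2\varepsilon^2$ and
$$2\sigma\leq\frac{2\big(\sqrt{\alpha/d}+\sqrt\beta\big)^2}{1-5\kappa/4}\,d\varepsilon^2.$$
The fraction decreases with $d$, and for $d=3$ it is less than $400$.
\end{proof}

\section{Size of the constant}\label{sec:sharp}

We first show that the factor $\sqrt d$ is necessary. In the example, a perturbation of norm about $1/\sqrt d$ makes it profitable for the trace to spread a unit rank-one term over all basis vectors.

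\begin{Theorem}\label{tm:lower}
For every $d\geq3$ and all sufficiently large $n$ there are a symmetric tensor $\calA$ and a unit vector $v$ such that every $\bU$ with $f(\bU)\geq\tr(\calA)$ satisfies
$$\off(\calS)>\sqrt{d-1/d}\;\|\calA-v^{\otimes d}\|\geq\sqrt{d-1/d}\;\omega(\calA).$$
Consequently, the best constant in~\eqref{intro} is $\sqrt d+O(1)$.
\end{Theorem}

\begin{proof}
Let $c_0$ be the maximum of $(1-s)^{d/2-1}(1+s)^{d/2}$ on $[0,1]$. It is attained at $s=1/(d-1)$, which gives
$$\frac d{c_0^2}=(d-2)\Big(1+\frac1{d(d-2)}\Big)^{d-1}>d-1-\frac1d.$$
Fix $c>c_0$ such that $1+d/c^2>d-1/d$. Set $v=\mathbf 1/\sqrt n$ and
$$\calA=v^{\otimes d}+\frac cd\sum_{l=1}^d\calE_l,\qquad\calE_l=\kr{I,\ldots,I,vv^T,I,\ldots,I},$$
with $vv^T$ in the $l$th place. We have $\|\calE_l\|=\tr(\calE_l)=1$, $\langle\calE_l,v^{\otimes d}\rangle=n^{1-d/2}$, and $\langle\calE_l,\calE_m\rangle=1/n$ for $l\neq m$. Thus $\tr(\calA)\geq c$ and, as $n\to\infty$,
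\begin{equation}\label{limits}
\|\calA-v^{\otimes d}\|^2\to c^2/d,\qquad\|\calA\|^2\to1+c^2/d.
\end{equation}

Assume that $f(\bU)\geq c$. All terms $o(1)$ below are uniform in $\bU$. Set $x_{lj}=|v^TU_le_j|$ and $t=\sum_j\prod_lx_{lj}$. The Cauchy--Schwarz inequality gives $|\langle\calE_l,\calU_j\rangle|\leq x_{lj}/\sqrt n$. Hence,
\begin{equation}\label{twobounds}
f(\bU)\leq t+\frac c{d\sqrt n}\sum_{l,j}x_{lj},\qquad\Big(\sum_j\calS_{j\ldots j}^2\Big)^{1/2}\leq t+\frac c{\sqrt n}.
\end{equation}
Let $J$ be the set of those $j$ for which $x_{lj}>n^{-1/4}$ for some $l$, so that $|J|\leq d\sqrt n$. Set $s_l=(\sum_{j\notin J}x_{lj}^2)^{1/2}$ and $s=\frac1d\sum_ls_l$. Splitting the sums according to $J$, and using the concavity of $\log(1-s^2)$, we get
$$\frac1{\sqrt n}\sum_jx_{lj}\leq s_l+\sqrt{|J|/n}=s_l+o(1),$$
$$t\leq\prod_l\sqrt{1-s_l^2}+n^{-1/4}\leq(1-s^2)^{d/2}+o(1)\leq c_0(1-s)+o(1).$$
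The first inequality in~\eqref{twobounds} now gives $c\leq c_0(1-s)+cs+o(1)$. Since $c>c_0$, we have $1-s=o(1)$, and so $t=o(1)$. By the second inequality in~\eqref{twobounds} and by~\eqref{limits}, the quotient $\off^2(\calS)/\|\calA-v^{\otimes d}\|^2$ tends to $1+d/c^2>d-1/d$.
\end{proof}

When $\omega(\calA)$ is small compared to all the weights, the loss is much smaller. The limiting factor is less than $\sqrt2$, the constant in the Araki--Yamagami inequality for the absolute value of a matrix~\cite{ArYa81}.

\begin{Proposition}\label{prop:small}
Fix $n$, $d$ and $0<a\leq b$. Assume that a diagonalizable tensor nearest to $\calA$ has all weights in $[a,b]$. Then, as $\omega=\omega(\calA)\to0$, every global maximizer of the trace satisfies
$$\off(\calS)\leq\frac{\sqrt{2(a^2+b^2)}}{a+b}\,\omega+O(\omega^2).$$
\end{Proposition}

\begin{proof}
In standard position $\calA=\calD+\calE$ with $\|\calE\|=\omega$, and $1-h_{jj}=O(\omega^2)$ by Corollary~\ref{cor:terms}. Changing the sign of the $j$th column in an even number of modes does not change $\calU_j$, so we may assume that $(U_l)_{jj}\geq h_{jj}>0$. Then $U_l=I+K_l+O(\omega^2)$ with skew-symmetric $K_l=O(\omega)$, and
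$$\calS=\calD+\calE+\sum_l\calD\times_lK_l^T+O(\omega^2).$$
Fix $l$. For $i\neq j$, let $s_{ij}$ and $\epsilon_{ij}$ be the entries of $\calS$ and $\calE$ whose $l$th index is $i$ and whose other indices are $j$. Since $d\geq3$, different triples $(l,i,j)$ give different positions. The sum over $l$ vanishes at all remaining positions. Up to $O(\omega^2)$,
$$s_{ij}=\epsilon_{ij}+\lambda_j(K_l)_{ji},\qquad s_{ji}=\epsilon_{ji}-\lambda_i(K_l)_{ji}.$$
The derivative of $f$ along the rotation of columns $i$ and $j$ of $U_l$ is zero, which means that $s_{ij}=s_{ji}$. Both entries are therefore equal to $(\lambda_i\epsilon_{ij}+\lambda_j\epsilon_{ji})/(\lambda_i+\lambda_j)+O(\omega^2)$. It remains to sum the inequalities
$$2\Big(\frac{\lambda_i\epsilon_{ij}+\lambda_j\epsilon_{ji}}{\lambda_i+\lambda_j}\Big)^2\leq\frac{2(\lambda_i^2+\lambda_j^2)}{(\lambda_i+\lambda_j)^2}(\epsilon_{ij}^2+\epsilon_{ji}^2)\leq\frac{2(a^2+b^2)}{(a+b)^2}(\epsilon_{ij}^2+\epsilon_{ji}^2),$$
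and to note that the last factor is at least one.
\end{proof}

\section{Symmetric tensors}\label{sec:sym}

For a symmetric tensor one usually wants the same matrix in all modes. We write $\kr M=\kr{M,\ldots,M}$ and
$$\calS(U)=\calA\times_1U^T\cdots\times_dU^T,\qquad f_s(U)=\tr(\calS(U))=\langle\calA,\kr U\rangle.$$
The value $\omega_s(\calA)=\min_U\off(\calS(U))$ is the distance from $\calA$ to the set of tensors $\sum_i\lambda_iv_i^{\otimes d}$ with orthonormal $v_i$ and real $\lambda_i$. Let $\omega_+(\calA)$ be the distance to those with all $\lambda_i\geq0$.

For even $d$, the maximizers of $f_s$ need not diagonalize a diagonalizable tensor, as was also observed in~\cite{BP21}. For instance, if $\calA=\lambda_1e_1^{\otimes d}+\lambda_2e_2^{\otimes d}$, $n=2$ and $\lambda_1+\lambda_2<0$, then the rotation by $\pi/4$ is a maximizer. The unstructured problem~\eqref{problem} does not have this defect, and one of its factors can be used in all modes.

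\begin{Theorem}\label{tm:onemode}
Let $\calA$ be symmetric, $d\geq3$, and let $\bU$ be a global maximizer of $f$. Then
$$\min_{1\leq l\leq d}\off(\calS(U_l))\leq29\sqrt d\;\omega_s(\calA).$$
\end{Theorem}

\begin{proof}
Let $\calD=\sum_i\lambda_iv_i^{\otimes d}$ attain $\varepsilon=\omega_s(\calA)$. We move the signs of the $\lambda_i$ into the first mode and apply Corollary~\ref{cor:terms}. This gives
$$\sum_i\lambda_i^2\Big(1-\prod_l|v_i^TU_le_i|\Big)\leq200d\varepsilon^2.$$
The product is at most $\frac1d\sum_l|v_i^TU_le_i|^d$. Hence, for some $l$, the numbers $x_{ij}=v_i^TU_le_j$ satisfy $\sum_i\lambda_i^2(1-|x_{ii}|^d)\leq200d\varepsilon^2$. The signs of the columns of $U_l$ do not affect $\off(\calS(U_l))$, so let $x_{ii}\geq0$. Using $2|\lambda_i\lambda_jx_{ij}^d|\leq(\lambda_i^2+\lambda_j^2)x_{ij}^2$ and the orthogonality of $(x_{ij})$, we obtain
\begin{align*}
\Big\|\calD-\sum_j\lambda_j(U_le_j)^{\otimes d}\Big\|^2&=2\sum_i\lambda_i^2(1-x_{ii}^d)-2\sum_{i\neq j}\lambda_i\lambda_jx_{ij}^d\\
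&\leq4\sum_i\lambda_i^2(1-x_{ii}^d)\leq800d\varepsilon^2.
\end{align*}
Thus $\off(\calS(U_l))\leq(1+\sqrt{800d})\varepsilon\leq29\sqrt d\,\varepsilon$.
\end{proof}

We now turn to $f_s$ itself, for even order and nonnegative weights. This is the setting in which the trace serves as a contrast function. Lemma~\ref{lm:contraction} is no longer available, so we replace each contraction by a random orthogonal matrix and use convexity.

\begin{Theorem}\label{tm:even}
Let $\calA$ be a symmetric tensor of even order $d\geq4$. Every global maximizer $U$ of $f_s$ over the orthogonal matrices satisfies
$$\off(\calS(U))\leq10\sqrt d\;\omega_+(\calA).$$
\end{Theorem}

\begin{proof}
Let $\calD$ attain $\varepsilon=\omega_+(\calA)$. We put $(U,\ldots,U)$ and $\calD$ in standard position, using the same change of coordinates in all modes. For a fixed $k$, let $\sum_mc_my_mz_m^T$ be a singular value decomposition of the trailing block of $U^{[k]}$. Take random signs $\xi_m$ with $\E\xi_m=c_m$, and set $Q_k=I_k\oplus\sum_m\xi_my_mz_m^T$. This matrix is orthogonal, $\E Q_k=U^{[k]}$, and in the nuclear norm
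$$\E\|Q_k-U^{[k]}\|_*=\sum_m(1-c_m^2)=\sum_{i\leq k<j}p_{ij}\eqqcolon t_k.$$
Define
$$\calR_k=\E\kr{Q_k}-\kr{U^{[k]}},\qquad\calR=\sum_k(\lambda_k-\lambda_{k+1})\calR_k.$$
Since $f_s(Q_k)\leq f_s(U)$, we have $\langle\calA,\calY+\calR\rangle\leq0$. The function $N\mapsto\langle\calD,\kr N\rangle=\sum_{i,j}\lambda_iN_{ij}^d$ is convex, so $\langle\calD,\calR\rangle\geq0$ by Jensen's inequality. Therefore,
\begin{equation}\label{symkey}
q\leq\langle\calD,\calY+\calR\rangle\leq\varepsilon\big(\|\calY\|+\|\calR\|\big).
\end{equation}

To estimate $\|\calR\|$, fix a contraction $M$. By~\eqref{inner}, the function $N\mapsto\langle\kr M,\kr N\rangle$ is convex. Its gradient is $dMG$, where $G$ is the entrywise $(d-1)$st power of $M^TN$. If $N$ is a contraction, then so is $G$, as a submatrix of a Kronecker power of $M^TN$. On the set of contractions the function is thus $d$-Lipschitz in the nuclear norm, and
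$$0\leq\langle\kr M,\calR_k\rangle\leq dt_k.$$
Taking $M=Q_m$ and $M=U^{[m]}$ gives $\langle\calR_m,\calR_k\rangle\leq dt_k$ for all $m,k$. In each pair we use this bound with the smaller index, which yields
$$\|\calR\|^2\leq d\sum_k(\lambda_k^2-\lambda_{k+1}^2)t_k=d\sum_{i<j}(\lambda_i^2-\lambda_j^2)p_{ij}\leq d\rho\leq\tfrac83dq.$$
The last step uses Lemma~\ref{lm:q} and $\kappa\leq\frac12$. Now~\eqref{symkey} implies $\sqrt q\leq\big(\sqrt\alpha+(\sqrt\beta+\sqrt{8/3})\sqrt d\big)\varepsilon$. With $\alpha<4.31$ and $\beta<2.31$,
\[
\off(\calS(U))\leq\varepsilon+\|\calD-\calD'\|\leq\varepsilon+\sqrt{\alpha q}\leq(5.31+6.6\sqrt d)\,\varepsilon\leq10\sqrt d\,\varepsilon.\qedhere
\]
\end{proof}

By Theorem~\ref{tm:lower}, the order $\sqrt d$ in Theorem~\ref{tm:even} is optimal.

\section{Local maximizers and Jacobi-type algorithms}\label{sec:local}

\subsection{Rotations in coordinate planes}

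A microiteration of the alternating algorithm \cite[Algorithm~3.1]{BP21} rotates two columns of one matrix $U_l$ by the angle that maximizes $f$. The result below holds for every order of the microiterations and every rule for skipping them. It is based on two diagonalizable tensors for which the identity is a poor choice of bases, although no first or second derivative reveals this.

\begin{Lemma}\label{lm:flat}
Let either $d\geq3$ and $n=4$, or $d=3$ and $n=4^k$, $k\geq1$. There is a diagonalizable tensor $\calT$ with $\|\calT\|^2=n$ and $\off^2(\calT)=n-1$ such that the gradient of its trace function vanishes at $(I,\ldots,I)$, and the Hessian there is negative semidefinite.
\end{Lemma}

\begin{proof}
We expand $f$ at $U_l=\exp(K_l)$, with skew-symmetric $K_l$. The nonzero singular values of a skew-symmetric matrix $B$ come in pairs. For $B$ of size $4\times4$ this gives
\begin{equation}\label{skew}
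\|B\mathbf 1\|^2\leq4\|B\|_2^2\leq2\|B\|^2.
\end{equation}

For $n=4$ take $\calT=\kr{W,I,\ldots,I}$, where $W=I-\frac12\mathbf 1\mathbf 1^T$. This matrix is symmetric and orthogonal, its entries are $\pm\frac12$, and $W_{ii}=\frac12$. The norms of $\calT$ are as stated. By~\eqref{inner}, $f(\bU)=\sum_{i,j}(WU_1)_{ij}\prod_{l\geq2}(U_l)_{ij}$. The linear term vanishes, and the quadratic term is
$$\frac12\Big(\frac12\|K_1\mathbf 1\|^2-\|K_1\|^2\Big)-\frac14\sum_{l\geq2}\|K_l\|^2+\sum_{i,j}W_{ij}(K_2)_{ij}(K_3)_{ij},$$
where the last sum is present only if $d=3$. That sum is at most $\frac14(\|K_2\|^2+\|K_3\|^2)$, so the quadratic term is nonpositive by~\eqref{skew}.

For $d=3$ and $n=4^k$ we index the coordinates by $\F_4^k$, where $\F_4=\{0,1,\zeta,\zeta^2\}$ is the field with four elements. Let $\chi\colon\F_4\to\{\pm1\}$ be a nontrivial additive character. The matrices given by $(W_l)_{xi}=n^{-1/2}\chi(\zeta^{l-1}x\cdot i)$ are orthogonal. The entries of $\calT=\kr{W_1,W_2,W_3}$ are
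$$\calT_{xyz}=n^{-1/2}\quad\text{if }x+\zeta y+\zeta^2z=0,\qquad\calT_{xyz}=0\quad\text{otherwise}.$$
Since $1+\zeta+\zeta^2=0$, all diagonal entries equal $n^{-1/2}$, and
$$\sqrt n\,f(\bU)=\sum_j\ \sum_{s_1+s_2+s_3=0}\ \prod_{l=1}^3(U_l)_{j+\zeta^{1-l}s_l,\,j}.$$
If two of the $s_l$ vanish, so does the third. Hence there is no linear term. If exactly one vanishes, the other two are equal. With $b_l(s,j)=(K_l)_{j+\zeta^{1-l}s,\,j}$, the quadratic term is therefore
$$\frac12\sum_{s\neq0}\sum_j\Big(\big(b_1(s,j)+b_2(s,j)+b_3(s,j)\big)^2-2\sum_{l=1}^3b_l(s,j)^2\Big).$$
Fix $s\neq0$ and a coset $L$ of the line $\F_4s$. The relations $B_{j+\zeta^{1-l}s,\,j}=b_l(s,j)$, $j\in L$, $1\leq l\leq3$, define the off-diagonal entries of a skew-symmetric $4\times4$ matrix $B$ indexed by $L$. The indices $j\in L$ contribute $\frac12(\|B\mathbf 1\|^2-2\|B\|^2)$, which is nonpositive by~\eqref{skew}.
\end{proof}

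\begin{Theorem}\label{tm:trap}
Let $d$ and $n$ be as in Lemma~\ref{lm:flat}, and let $\eta>0$. There are neighbourhoods $N'\subset N$ of $(I,\ldots,I)$ and a nonempty open set of tensors $\calA$ with the following properties.
\begin{itemize}
\item[(i)] $\omega(\calA)<\eta\|\calA\|$, but $\off(\calS)>(\sqrt{1-1/n}-\eta)\|\calA\|$ for all $\bU\in N$.
\item[(ii)] The set $N$ contains a local maximizer of $f$.
\item[(iii)] The alternating algorithm started in $N'$ never leaves $N$.
\end{itemize}
\end{Theorem}

\begin{proof}
By~\eqref{inner}, the trace function of $\calI=\kr{I,\ldots,I}$ equals $n-\frac12\sum_l\|K_l\|^2$ up to terms of third order. Hence, for every $t>0$, the point $(I,\ldots,I)$ is a strict local maximizer for $\calA=\calT+t\calI$. We take $t$ small, then a small closed ball $N$, and then a smaller closed ball $N'$ around this point, so that (i) holds and
\begin{equation}\label{barrier}
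\min_{N'}f>\max_{\partial N}f.
\end{equation}
These strict inequalities persist in a neighbourhood of $\calT+t\calI$, and~\eqref{barrier} implies (ii).

In a microiteration, $f$ depends on the angle as $a\cos\phi+b\sin\phi+c$. Such a function is nondecreasing along the shorter arc from $0$ to a maximizer. Every iterate is thus joined to the starting point by a path on which $f$ does not decrease. By~\eqref{barrier}, this path cannot meet $\partial N$.
\end{proof}

\subsection{Transformations in general planes}

We call an orthogonal matrix $R$ a \emph{plane transformation with pivot $b$} if it acts as the identity on the orthogonal complement of some two-dimensional subspace that contains $e_b$. A \emph{plane step} replaces $\bU$ by $(U_1R_1,\ldots,U_dR_d)$, where $R_1,\ldots,R_d$ are plane transformations with a common pivot. An iteration of the alternating algorithm is the special case of rotations in one coordinate plane. We denote by $g(\bU)\geq0$ the largest increase of $f$ that a plane step can achieve.

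Let $U^{\langle b\rangle}$ be obtained from an orthogonal matrix $U$ by replacing its $b$th row and column with those of the identity matrix. A rank-two direction attached to a single entry of $U$ is used infinitesimally in~\cite{Jin26}. Here we need a full step.

\begin{Lemma}\label{lm:plane}
For every $b$ we have $\langle\calA,\kr{U_1^{\langle b\rangle},\ldots,U_d^{\langle b\rangle}}\rangle\leq f(\bU)+g(\bU)$.
\end{Lemma}

\begin{proof}
By multilinearity, it suffices to write $U^{\langle b\rangle}$ as a convex combination of matrices $UR$, where $R$ is a plane transformation with pivot $b$. Set $x=U_{bb}$ and $s=\sqrt{1-x^2}$. If $s=0$, then $U^{\langle b\rangle}$ differs from $U$ at most in the sign of the $b$th column. Otherwise, $Ue_b=xe_b+sy$ and $U^Te_b=xe_b+sz$ for unit vectors $y,z$ orthogonal to $e_b$. Then $Uz=se_b-xy$, so $U$ maps $\spn(e_b,z)$ onto $\spn(e_b,y)$. With $W=U(I-e_be_b^T-zz^T)$, the matrices $U^\pm=W+e_be_b^T\pm yz^T$ are orthogonal, and they agree with $U$ on the orthogonal complement of $\spn(e_b,z)$. Finally,
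\[
U^{\langle b\rangle}=W+e_be_b^T-xyz^T=\frac{1-x}2\,U^++\frac{1+x}2\,U^-.\qedhere
\]
\end{proof}

\begin{Theorem}\label{tm:plane}
Let $d\geq4$. For every tensor $\calA$ and every tuple $\bU$ of orthogonal matrices,
$$\off(\calS)\leq31d\,\omega(\calA)+6\sqrt{\tau(\calA)\,g(\bU)}.$$
In particular, $\off(\calS)\leq31d\,\omega(\calA)$ if no plane step increases the trace.
\end{Theorem}

\begin{proof}
Let $\calD$ attain $\varepsilon=\omega(\calA)$, and put $\bU$ and $\calD$ in standard position. This does not change $g(\bU)$. We have
$$\kr{U_1^{\langle b\rangle},\ldots,U_d^{\langle b\rangle}}-\kr\bU=e_b^{\otimes d}-\calU_b-\calZ_b,$$
where $\calZ_b$ equals $\sum_{j\neq b}\calU_j$ at the positions that have some index equal to $b$, and vanishes elsewhere. Set $\widetilde\calY=\calD-\calD'-\sum_b\lambda_b\calZ_b$. By Lemma~\ref{lm:plane} and~\eqref{weights},
\begin{equation}\label{planeA}
\langle\calA,\widetilde\calY\rangle\leq\tau(\calA)g(\bU).
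\end{equation}
Summing over the $d$ slices, as in the proof of Lemma~\ref{lm:Y}, gives $\|\calZ_b\|^2\leq d(1-p_{bb})$. At any position at most $d$ of the tensors $\calZ_b$ are nonzero, so $\|\sum_b\lambda_b\calZ_b\|^2\leq d^2\rho$. Also, $\|\calD-\calD'\|^2\leq2\sigma+2\kappa\rho\leq3\sigma$ by~\eqref{DD}. Thus,
\begin{equation}\label{planeY}
\|\widetilde\calY\|\leq(d+\sqrt3)\sqrt\sigma.
\end{equation}

Since $d\geq4$, we have $|h_{ij}|\leq p_{ij}^2$ for all $i,j$. Therefore,
$$\langle\calD,\widetilde\calY\rangle=\sigma-\sum_{i\neq j}(\lambda_i^2+\lambda_i\lambda_j)h_{ij}\geq\sigma-\sum_{i\neq j}(\lambda_i^2+\lambda_i\lambda_j)p_{ij}^2$$
and
\begin{equation}\label{sigma4}
\sigma\geq\sum_i\lambda_i^2(1-p_{ii}^2)=\sum_{i\neq j}p_{ij}(1+p_{ii})\lambda_i^2=\sum_{i\neq j}p_{ij}(1+p_{jj})\lambda_j^2.
\end{equation}
We claim that, for $i\neq j$ and $t=p_{ij}\leq\frac12$,
\begin{equation}\label{entry}
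t(\lambda_i^2+\lambda_i\lambda_j)\leq\tfrac34(1+p_{ii})\lambda_i^2+\tfrac16(1+p_{jj})\lambda_j^2.
\end{equation}
By the discriminant criterion, it is enough to check that
$$\tfrac23\big(\tfrac34(1+p_{ii})-t\big)(1+p_{jj})\geq t^2.$$
According to~\eqref{order}, either $p_{ii}\geq t$ or $p_{jj}\geq t$. In the first case the left-hand side is at least $(3-t)/6$, and in the second it is at least $\frac23(\frac34-t)(1+t)$. Both values are at least $\frac14\geq t^2$, which proves~\eqref{entry}.

We multiply~\eqref{entry} by $p_{ij}$, sum over $i\neq j$, and use~\eqref{sigma4}. This gives $\langle\calD,\widetilde\calY\rangle\geq\sigma/12$. With~\eqref{planeA} and~\eqref{planeY} we get
$$\sigma\leq12(d+\sqrt3)\varepsilon\sqrt\sigma+12\tau(\calA)g(\bU).$$
Consequently,
$$\off(\calS)\leq\varepsilon+\sqrt{3\sigma}\leq(37+12\sqrt3\,d)\varepsilon+6\sqrt{\tau(\calA)g(\bU)},$$
and $37+12\sqrt3\,d\leq31d$ for $d\geq4$.
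\end{proof}

This leads to the following Jacobi-type scheme.

\begin{Algorithm}\label{agm:plane}
\hrule\vspace{1ex}
\emph{Trace maximization by plane steps}
\vspace{0.5ex}\hrule
\begin{algorithmic}
\State \textbf{Input:} tensor $\calA$ of order $d\geq4$, any tuple $\bU^{(0)}$ of orthogonal matrices
\For{$k=0,1,2,\ldots$}
\State Find a plane step $(R_1,\ldots,R_d)$ that increases $f$ by at least $g(\bU^{(k)})/2$.
\State $U_l^{(k+1)}=U_l^{(k)}R_l$, \ $l=1,\ldots,d$
\EndFor
\end{algorithmic}
\hrule
\end{Algorithm}

\begin{Corollary}\label{cor:plane}
Let $d\geq4$ and $\eta>0$. The cores $\calS^{(k)}$ generated by Algorithm~\ref{agm:plane} satisfy
$$\off(\calS^{(k)})\leq31d\,\omega(\calA)+\eta\|\calA\|$$
for all but at most $144n/\eta^2$ indices $k$. In particular, if $\calA$ is diagonalizable, then $\off(\calS^{(k)})\to0$ from every starting point.
\end{Corollary}

\begin{proof}
Changing the sign of $U_1$ changes the sign of $f$, so $|f|\leq\tau(\calA)\leq\sqrt n\,\|\calA\|$. Hence, $\sum_k\tau(\calA)g(\bU^{(k)})\leq4\tau(\calA)^2\leq4n\|\calA\|^2$. By Theorem~\ref{tm:plane}, each index that violates the inequality contributes more than $\eta^2\|\calA\|^2/36$ to this sum.
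\end{proof}

Corollary~\ref{cor:plane} counts plane steps and not arithmetic operations, since finding a good plane step is itself a nonconvex problem. Two cases remain open: Theorem~\ref{tm:plane} for $d=3$, and the analogue of Theorem~\ref{tm:even} for the maximizers of $f_s$ in odd order.

\end{document}
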